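\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SE}{\widehat{\operatorname{SE}}}
\newcommand{\SEL}{\SE(\dot{\mL}(\theta_0))}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ols}{\widehat{\theta}_{\operatorname{ols}}}
\newcommand{\tge}{\widehat{\theta}_{\operatorname{ge}}}
\newcommand{\smax}{\sigma^{w}_{\max}}
\newcommand{\smin}{\sigma^{I-w}_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Statistical Efficiency\\[4pt] of Network Gradient Descent}\\[8pt]
Claude. Autonomous unpublished manuscript
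\end{center}

\begin{abstract}
We revisit the network gradient descent (NGD) method for decentralized federated learning. Wu, Huang and Wang showed that the distance from the NGD estimator to the global estimator is at most a constant times the heterogeneity of the data times the sum of the learning rate and the imbalance of the network. They gave one proof for linear regression and another for general loss functions. We derive both theorems, under their original assumptions, from one deterministic lemma. The lemma is proved by expanding a single quadratic form and completing a square. The argument inverts no matrix and does not use the stationary distribution of the network. Its constants are explicit. It also allows larger learning rates and more imbalance, and it extends the result for general losses to periodic networks.
\end{abstract}

\section{INTRODUCTION}

This paper concerns the accuracy of gradient descent on a communication network. A sample is divided among $M$ clients, and there is no central server. In each round, every client averages the estimates of its neighbours and then takes a gradient step on its own loss. With a constant learning rate, the limit of this procedure generally differs from the estimator computed on the pooled sample. The question is by how much.

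\citet{wu} call the procedure network gradient descent (NGD), and they answer the question for weighting matrices whose rows sum to one but whose columns need not. Their main result has the form
\[
\text{error}\ \le\ \text{constant}\times(\text{network imbalance}+\text{learning rate})\times\text{data heterogeneity}.
\]
It comes in two versions. Their Theorem 2 treats linear regression, and permits singular local Gram matrices and periodic networks. Their Theorem 3 treats general losses, but requires strongly convex local losses and a network that contracts disagreement in one step. Neither version contains the other, and their proofs are assigned to separate appendices (B.2 and B.4 of that paper).

The same error has been studied in optimization under the name of the bias of diffusion or of decentralized gradient descent \citep{yuan}. \citet{chensayed} obtained the limit as the fixed point of a contraction. Under an exact balance condition, they found the order of its bias by a Jordan decomposition and block inversion. \citet{arablouei} simplified that proof. For unbalanced weights, they expressed the bias through the Perron vector in the limit of a vanishing learning rate. The work closest to ours in method is that of \citet{larsson}. They separate convergence from bias, linearize the fixed point equation by a mean Hessian, and obtain a bound at a fixed learning rate. \citet{versini} refined this bound to a first-order expansion. These last two papers assume symmetric weights and strongly convex local losses, so they cover neither theorem of \citet{wu}. Table \ref{tab} compares the approaches. The appendices of \citet{wu} are not in the arXiv text that we used, so our description of that paper rests on its main text.

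\begin{table}[ht]\small
\centering
\renewcommand\arraystretch{1.25}
\setlength\tabcolsep{4pt}
\caption{\label{tab}Analyses of the distance between the limit of the algorithm and the global estimator. The learning rate is denoted by $\alpha$.}
\medskip
\begin{tabular}{p{3.9cm}p{3.2cm}p{5.0cm}p{3.0cm}}
\hline
Work & Weights & Method & Result\\
\hline
\citet{chensayed} & exactly balanced & Jordan form, block inversion & order as $\alpha\to0$\\
\citet{arablouei} & primitive & limit of a matrix inverse & limit as $\alpha\to0$\\
\citet{larsson} & symmetric & mean Hessian, pseudoinverse & bound at fixed $\alpha$\\
\citet{versini} & symmetric & projections, explicit inverses & expansion in $\alpha$\\
\citet{wu} & weakly balanced & two separate proofs & bound at fixed $\alpha$\\
\hline
This paper & weakly balanced & one quadratic identity & bound at fixed $\alpha$\\
\hline
\end{tabular}
\end{table}

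We give one short proof of both theorems. With balanced weights, the local gradients at the fixed point average to zero, and this pins down the mean error of the clients. With unbalanced weights that identity fails, and the mean error and the disagreement feed into each other. We avoid solving this coupled system. Instead, we expand one quadratic form and arrive at a bound on a sum of two squares. The first square controls the feedback and the second controls the mean error. The expansion needs strict convexity only along vectors on which all clients agree, which is why it serves both theorems.

The ingredients are standard. The contraction in the block maximum norm follows \citet{chensayed}, and mean Hessians are used both there and by \citet{larsson}. The splitting of the error into mean and disagreement is common to this literature \citep{yuan,versini}. The identity we expand is the quadratic case of the three-point identity of \citet{chenteboulle}, and we combine it with the usual co-coercivity inequality \citep{nesterov}. Our contribution is to show that this one expansion absorbs the network imbalance and yields both theorems.

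Section 2 sets up the algorithm and states the results, and Section 3 concludes. Appendix A proves the lemma, and Appendix B deduces the theorems from it. No lemma of the papers cited above is assumed.

\section{METHODOLOGY}

\subsection{Network Gradient Descent}

There are $M\ge2$ clients with $n=N/M$ observations each. Client $m$ has a twice differentiable loss $\mL_{(m)}$ on $\R^p$, and the global loss is $\mL_N=M^{-1}\sum_m\mL_{(m)}$. Dots denote derivatives. The weighting matrix $W=(w_{mk})\in\R^{M\times M}$ is nonnegative and satisfies $W\one=\one$. For a learning rate $\alpha>0$, the NGD iteration is
\begin{equation}\label{ngd}
\hth^{(t+1,m)}=\widetilde\theta^{(t,m)}-\alpha\dot{\mL}_{(m)}\big(\widetilde\theta^{(t,m)}\big),
\qquad
\widetilde\theta^{(t,m)}=\sum_{k=1}^M w_{mk}\hth^{(t,k)}.
\end{equation}
Let $\hth^{*(t)}\in\R^{Mp}$ stack the $M$ estimates. A fixed point $\hth^*$ of \eqref{ngd} is called a stable solution.

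We write $\|\cdot\|$ for the Euclidean norm. For stacked vectors $x=(x_1,\dots,x_M)$ and $y=(y_1,\dots,y_M)$, put
\[
\bar x=\frac1M\sum_m x_m,\qquad
\ip{x}{y}=\frac1M\sum_m x_m^\top y_m,\qquad
|x|=\ip{x}{x}^{1/2}=\frac{\|x\|}{\sqrt M}.
\]
We identify $\theta\in\R^p$ with the stack $(\theta,\dots,\theta)$, and we let $W$ act on stacks as $W\otimes I_p$. Thus $W\theta=\theta$, $|\theta|=\|\theta\|$ and $\ip{\theta}{x}=\theta^\top\bar x$.

Following \citet{wu}, we measure the imbalance of the network by
\[
s=\SE(W)=\|W^\top\one-\one\|/\sqrt M.
\]
Its role comes from the Cauchy--Schwarz inequality: for every stack $x$,
\begin{equation}\label{balance}
\big|\,\overline{(W-I)x}\,\big|
=\Big\|\frac1M\sum_k\Big(\sum_m w_{mk}-1\Big)x_k\Big\|\le s\,|x|.
\end{equation}
Let $\smax$ be the largest singular value of $W$, so that $\smax\ge1$. Let $\smin$ be the smallest positive singular value of $I-W$. Finally, let $Q=I-M^{-1}\one\one^\top$ and $\Sigma_w=W^\top QW$.

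\subsection{The Error Equation}

In both models, the difference $e$ between a stable solution and the global estimator satisfies an equation of the form
\begin{equation}\label{error}
e=We-\alpha(HWe+g),\qquad \bar g=0.
\end{equation}
Here $g$ stacks the local gradients at the global estimator, and $H=\operatorname{diag}(H_1,\dots,H_M)$ collects the local mean Hessians. Our connectivity assumption is that, for some $\gamma>0$,
\begin{equation}\label{gap}
|(W-I)z|\ge\gamma|z|\quad\text{whenever }\bar z=0.
\end{equation}

\begin{lemma}\label{key}
(Error of a Stable Solution) Assume \eqref{gap}, and put $\tau=\min\{\smax,1+\gamma\}$. Let $H_1,\dots,H_M$ be symmetric with eigenvalues in $[0,L]$, and suppose $\lambda_{\min}(M^{-1}\sum_mH_m)\ge\mu>0$. If
\begin{equation}\label{small}
\eta:=s\sqrt{L/\mu}+\alpha L\tau\le\gamma/2,
\end{equation}
then every solution of \eqref{error} satisfies
\[
|e|\le\frac{4\eta}{\gamma\sqrt{\mu L}}\,|g|\le C(\mu,L,\gamma)\,(s+\alpha)\,|g|,
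\]
where $C(\mu,L,\gamma)=4\gamma^{-1}\max\big\{\mu^{-1},\,(1+\gamma)\sqrt{L/\mu}\big\}$.
\end{lemma}

\noindent
Appendix A contains the proof. Each theorem below follows by identifying $\gamma$, $H$ and $g$.

\subsection{The NGD Estimator versus the OLS Estimator}

Consider the classical linear model $Y_i=X_i^\top\theta_0+\varepsilon_i$. Let $\hS^{(m)}_{xx}$ and $\hS^{(m)}_{xy}$ be the averages of $X_iX_i^\top$ and $X_iY_i$ over client $m$, and let $\hS_{xx}$ and $\hS_{xy}$ be the averages over the whole sample. As in the recursion of \citet{wu}, the squared loss is scaled so that $\dot{\mL}_{(m)}(\theta)=\hS^{(m)}_{xx}\theta-\hS^{(m)}_{xy}$. The global estimator is the ordinary least squares (OLS) estimator $\ols=\hS_{xx}^{-1}\hS_{xy}$. Its consistency is part of the classical setting of that paper, and it is the only probabilistic fact that we use. Heterogeneity is measured by
\[
\SE^2(\hS_{xx})=\frac1M\sum_m\operatorname{tr}\big\{(\hS^{(m)}_{xx}-\hS_{xx})^2\big\},
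\qquad
\SE^2(\hS_{xy})=\frac1M\sum_m\big\|\hS^{(m)}_{xy}-\hS_{xy}\big\|^2.
\]

\begin{theorem}\label{linear}
(Linear Regression; Theorem 2 of \citealp{wu}) Suppose that
\begin{itemize}
\item[(1)] $W$ is irreducible;
\item[(2)] $\lambda_{\min}(\hS_{xx})\ge\kappa_1>0$ and $\lambda_{\max}(\hS^{(m)}_{xx})\le\kappa_2$ for every $m$;
\item[(3)] $\alpha\kappa_2\smax+\SE(W)<\kappa_1\kappa_2^{-1}\smin/(4\smax)$.
\end{itemize}
Then there is a unique stable solution $\hth^*$. Put $c_1=(1+\|\theta_0\|)\,C(\kappa_1,\kappa_2,\smin)$. On the event $\|\ols-\theta_0\|\le1$, and hence with probability tending to one,
\[
|\hth^*-\ols|\le c_1\big\{\SE(W)+\alpha\big\}\big\{\SE(\hS_{xx})+\SE(\hS_{xy})\big\}.
\]
\end{theorem}

\noindent
See Appendix B.1 for the proof. The original statement assumes that the stable solution exists, whereas here existence is a conclusion. The local Gram matrices may be singular, so the case $n<p$ is included.

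\subsection{General Loss Functions}

For a general loss, let $\tge$ minimize $\mL_N$ and let $\theta_0$ be the true parameter. Heterogeneity is now measured by $\SEL=\{M^{-1}\sum_m\|\dot{\mL}_{(m)}(\theta_0)\|^2\}^{1/2}$.

\begin{theorem}\label{general}
(General Loss Functions; Theorem 3 of \citealp{wu}) Suppose that
\begin{itemize}
\item[(C1)] the eigenvalues of $\ddot{\mL}_{(m)}(\theta)$ lie in $[\kappa_3,\kappa_4]$ for all $\theta$ and $m$, where $\kappa_3>0$;
\item[(C2)] $\lambda_{\max}^{1/2}(\Sigma_w)\le\rho<1$ and $\alpha\smax\kappa_4+\SE(W)<\kappa_3(1-\rho)/(2\kappa_4)$.
\end{itemize}
Put $c_2=(1+\kappa_4/\kappa_3)\,C(\kappa_3,\kappa_4,1-\rho)$. Then the iterates converge from every initial value, and
\[
\lim_{t\to\infty}|\hth^{*(t)}-\tge|\le c_2\big\{\SE(W)+\alpha\big\}\,\SEL.
\]
\end{theorem}

\noindent
See Appendix B.2 for the proof. The bound holds for every sample that satisfies the assumptions, and not only with probability tending to one. Neither $c_1$ nor $c_2$ deteriorates as $\alpha$ and $\SE(W)$ approach the edge of the permitted range. We also recover the bound for finitely many iterations in Corollary 2 of \citet{wu}, without its extra term in $\|\tge-\theta_0\|$.

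\begin{corollary}\label{finite}
(Finitely Many Iterations) Assume (C1) and (C2), and let $\delta^0_{\max}=\max_m\|\hth^{(0,m)}-\tge\|$. For every $t\ge0$,
\[
|\hth^{*(t)}-\tge|\le\delta^0_{\max}(1-\alpha\kappa_3)^t+\tfrac52c_2\big\{\SE(W)+\alpha\big\}\,\SEL.
\]
\end{corollary}

\noindent
This is proved in Appendix B.3, which the two theorems do not need.

\subsection{Network Structures}

The proofs use less than the theorems assume. In Theorem \ref{linear}, condition (3) may be replaced by \eqref{small} with $(\mu,L,\gamma)=(\kappa_1,\kappa_2,\smin)$. In Theorem \ref{general}, condition (C2) may be replaced by \eqref{gap}, \eqref{small} and $\alpha\kappa_4\le1$, with $(\mu,L)=(\kappa_3,\kappa_4)$ and with $\gamma$ in place of $1-\rho$ in $c_2$. This enlarges the permitted learning rate by a factor of at least $L/\mu$, and the permitted imbalance by a factor of at least $\sqrt{L/\mu}$. Two examples illustrate the role of $\gamma$.

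{\sc Case 1. (Directed Circle)} Let $W$ be a cyclic permutation matrix. This is the circle-type network of in-degree one in the simulations of \citet{wu}. Since $\Sigma_w=Q$, condition (C2) fails. However, $s=0$, $\tau=1$, and \eqref{gap} holds with $\gamma=2\sin(\pi/M)$. Under (C1), the conclusion of Theorem \ref{general} therefore holds with this $\gamma$ whenever $\alpha\kappa_4\le\sin(\pi/M)$.

{\sc Case 2. (Undirected Circle)} Our constants depend on the network only through $\gamma$, and the factor $1/\gamma$ in Lemma \ref{key} cannot be removed. Place $M\ge5$ clients on a circle, with weight $1/2$ on each neighbour. Then $s=0$, $\tau=1$, and \eqref{gap} holds with $\gamma=1-\cos(2\pi/M)$. Take $p=1$, $H=I$ and $g_m=\cos(2\pi m/M)$. Since $Wg=(1-\gamma)g$, equation \eqref{error} is solved by $e=-\alpha g/\{\gamma+\alpha(1-\gamma)\}$. For $\alpha\le\gamma/2$ we get $|e|\ge\frac23\alpha|g|/\gamma$, while the lemma gives $|e|\le4\alpha|g|/\gamma$.

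\section{CONCLUDING REMARKS}

Both efficiency theorems for NGD follow from one estimate for the error equation. The imbalance enters through \eqref{balance}, the connectivity through \eqref{gap}, and the heterogeneity through $|g|$.

Two topics are not treated here. The first is the locally strongly convex variant in Corollary 1 of \citet{wu}, where one must also keep every client inside the region of convexity. The second is a network that changes from round to round, where there is in general no fixed point to which the lemma could be applied.

\appendix

\section{PROOF OF LEMMA \ref{key}}

Write $e=\bar e+\alpha z$, so that $\bar z=0$, and put $y=We=\bar e+\alpha Wz$. Equation \eqref{error} becomes
\begin{equation}\label{reduced}
(W-I)z=Hy+g.
\end{equation}
Let $r=|(W-I)z|/\gamma$. Then
\[
|z|\le r,\qquad |Wz|\le\tau r,\qquad \ip{\bar e}{Hy}=\ip{\bar e}{(W-I)z}\le sr|\bar e|.
\]
The first bound is \eqref{gap}. The second follows from $|Wz|\le\smax|z|$ and $|Wz|\le|z|+\gamma r$. The third uses \eqref{reduced}, $\bar g=0$ and \eqref{balance}.

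Now expand the quadratic form of $H$ at $y-\bar e=\alpha Wz$:
\[
\ip{y}{Hy}+\ip{\bar e}{H\bar e}-2\ip{\bar e}{Hy}
=\ip{y-\bar e}{H(y-\bar e)}\le L\alpha^2\tau^2r^2.
\]
The eigenvalue assumptions give $\ip{y}{Hy}\ge|Hy|^2/L$ and $\ip{\bar e}{H\bar e}\ge\mu|\bar e|^2$. So the left side is at least $|Hy|^2/L+\mu|\bar e|^2-2sr|\bar e|$. Multiplying by $L$ and completing the square, we obtain
\begin{equation}\label{squares}
|Hy|^2+\mu L\big(|\bar e|-sr/\mu\big)^2\le\big(s^2L/\mu+\alpha^2L^2\tau^2\big)r^2\le\eta^2r^2.
\end{equation}
The first square gives $|Hy|\le\eta r\le\gamma r/2$. Since $\gamma r=|Hy+g|$, it follows that $r\le2|g|/\gamma$. The second square gives
\[
|e|\le|\bar e|+\alpha r\le\Big(\frac{\eta}{\sqrt{\mu L}}+\frac s\mu+\alpha\Big)r
\le\frac{2\eta r}{\sqrt{\mu L}}\le\frac{4\eta}{\gamma\sqrt{\mu L}}\,|g|,
\]
because $\eta/\sqrt{\mu L}=s/\mu+\alpha\tau\sqrt{L/\mu}$ with $\tau\ge1$ and $L\ge\mu$. The same formula and $\tau\le1+\gamma$ give the bound with $C(\mu,L,\gamma)$. \qed

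\section{PROOFS OF THE MAIN RESULTS}

\subsection{Proof of Theorem \ref{linear}}

By irreducibility, the kernel of $I-W$ on $\R^M$ consists of the constant vectors: if $Wx=x$, a maximal entry of $x$ propagates along every edge. Hence \eqref{gap} holds with $\gamma=\smin$. Take $H_m=\hS^{(m)}_{xx}$, $\mu=\kappa_1$, $L=\kappa_2$ and
\[
g_m=\hS^{(m)}_{xx}\ols-\hS^{(m)}_{xy}
=(\hS^{(m)}_{xx}-\hS_{xx})\ols-(\hS^{(m)}_{xy}-\hS_{xy}).
\]
Then $\bar g=0$, and $\ols+e$ is a stable solution exactly when $e$ solves \eqref{error}. Condition (3) gives $\eta\le(\kappa_2/\kappa_1)(s+\alpha\kappa_2\smax)<\gamma/4$, so Lemma \ref{key} applies. Applied with $g=0$, it shows that the square linear system \eqref{error} has trivial kernel, and hence has exactly one solution. Applied with the actual $g$, it gives the stated bound, since
\[
|g|\le\|\ols\|\,\SE(\hS_{xx})+\SE(\hS_{xy})
\]
and $\|\ols\|\le1+\|\theta_0\|$ on the event in question. \qed

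\subsection{Proof of Theorem \ref{general}}

Integrating the Hessian along a segment gives
\begin{equation}\label{hessian}
\dot{\mL}_{(m)}(a)-\dot{\mL}_{(m)}(b)=H_m(a,b)(a-b),
\qquad
H_m(a,b)=\int_0^1\ddot{\mL}_{(m)}\big(b+u(a-b)\big)\,du.
\end{equation}
By (C1), $H_m(a,b)$ is symmetric with eigenvalues in $[\kappa_3,\kappa_4]$. By (C2), $\alpha\kappa_4<1$. Hence the map $\Phi$ that performs one round of \eqref{ngd} satisfies
\begin{equation}\label{contract}
\|\Phi(x)_m-\Phi(x')_m\|\le(1-\alpha\kappa_3)\sum_kw_{mk}\|x_k-x'_k\|.
\end{equation}
So $\Phi$ is a contraction in the norm $\max_m\|x_m\|$, and the iterates converge to its unique fixed point $\hth^*$.

By \eqref{hessian}, the error $e=\hth^*-\tge$ solves \eqref{error} with $g_m=\dot{\mL}_{(m)}(\tge)$ and $H_m=H_m\big((W\hth^*)_m,\tge\big)$. The operator norm of $QW$ is $\lambda_{\max}^{1/2}(\Sigma_w)\le\rho$. Thus, for $\bar z=0$,
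\[
|(W-I)z|\ge|Q(W-I)z|=|QWz-z|\ge(1-\rho)|z|,
\]
which is \eqref{gap} with $\gamma=1-\rho$. With $\mu=\kappa_3$ and $L=\kappa_4$, condition (C2) gives $\eta\le(\kappa_4/\kappa_3)(s+\alpha\kappa_4\smax)<\gamma/2$, so Lemma \ref{key} applies. It remains to bound $|g|$. Averaging \eqref{hessian} over $m$ gives $\kappa_3\|\theta_0-\tge\|\le\|\dot{\mL}_N(\theta_0)\|\le\SEL$. Therefore
\[
|g|\le\SEL+\kappa_4\|\tge-\theta_0\|\le(1+\kappa_4/\kappa_3)\,\SEL,
\]
and the theorem follows. \qed

\subsection{Proof of Corollary \ref{finite}}

Let $b\in\R^M$ have entries $b_m=\|e_m\|$, with $e$ as in Appendix B.2. We regard $b$ as a stack with blocks of dimension one, so that $|b|=|e|$. The initial value of client $m$ is within $\delta^0_{\max}+b_m$ of its limit. Iterating \eqref{contract} therefore gives
\[
|\hth^{*(t)}-\tge|\le(1-\alpha\kappa_3)^t\big(\delta^0_{\max}+|W^tb|\big)+|b|.
\]
By Theorem \ref{general}, it suffices to show that $|W^tb|\le\frac32|b|$. Since $QW=QWQ$, we have $|QW^kb|\le\rho^k|Qb|$. Since $W-I=(W-I)Q$, telescoping the mean gives
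\[
W^tb=\big(\bar b+QW^tb\big)+\sum_{k=0}^{t-1}\overline{(W-I)QW^kb}.
\]
The term in parentheses has norm at most $|b|$, by orthogonality. By \eqref{balance} and (C2), the sum has norm at most $s|b|/(1-\rho)\le|b|/2$. \qed

\renewcommand\refname{REFERENCES}
\end{document}
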